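# Alternating Mirror Descent on $\ell_p$ Balls: Polynomial Regret Unless the Dual Exponent Is Even

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nan and Kroer recently proved that alternating online mirror descent (AltOMD) has $O(\log T)$ regret in bilinear zero-sum games when the conjugate regularizers are uniformly analytic. Their constants may depend on the dimension. We ask whether a good regularizer can remove this dependence, as it does for optimistic mirror descent, and answer the question for $\ell_p$ balls with $1<p\le 2$. Let $q=p/(p-1)$. If $q$ is not an even integer, then for *every* pair of Legendre regularizers and *every* stepsize, the regret can be $\Omega(T^{1/(q+1)}/\log T)$. This happens in dimension polynomial in $T$, from initial strategies of near-optimal Bregman radius. An explicit regularizer attains $O(T^{1/(q+1)})$ in all dimensions, so the exponent is sharp. If $q$ is an even integer, the same regularizer attains $O(\log T)$ in all dimensions.

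## 1 Introduction

Mirror descent is useful in large problems because its regularizer can be fitted to the feasible set. In online learning, a suitable regularizer is nearly optimal in a very general class of geometries (Srebro et al., 2011). In bilinear games, a bounded strongly convex regularizer gives Mirror-Prox and optimistic mirror descent an $O(1/T)$ duality gap (Nemirovski, 2004; Rakhlin and Sridharan, 2013). On $\ell_p$ balls with $1<p\le2$, this corresponds to total regret bounded independently of both the horizon and the dimension.

*Alternating online mirror descent* (AltOMD) seeks the same acceleration without prediction: the players simply take turns. Wibisono et al. (2022) proved an $O(T^{1/3})$ regret bound, and Katona et al. (2024) improved it to $O(T^{1/5})$. Nan and Kroer (2026) reached $O(\log T)$, assuming that the order-$s$ derivatives of the conjugate regularizers are bounded by $K^s s!$ for every $s$.

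In a fixed dimension this assumption is easy to meet, for example by Gaussian smoothing of the dual norm. Their theorem therefore suggests that alternation can replace optimism in any geometry, at a logarithmic cost. This would require a regularizer whose constants grow at most slowly with the dimension.

Ruling out such a regularizer is harder than exhibiting one bad regularizer. The conjugates may be asymmetric, may depend on the horizon, and need not have a second derivative. Moreover, the losses come from a single payoff matrix, so they cannot be chosen round by round.

**Our result.** We determine the best dimension-free regret exponent of AltOMD on $\ell_p$ balls. It depends on whether the dual exponent $q$ is an even integer.

| Dual exponent $q\ge2$ | Every Legendre regularizer and stepsize (Theorem 3.5) | One explicit regularizer (Theorem 4.2) |
|---|---|---|
| not an even integer | $\Omega(T^{1/(q+1)}/\log T)$ | $O(T^{1/(q+1)})$ |
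| even integer | | $O(\log T)$ |

Thus the regret is logarithmic for $p=2$ and $p=4/3$, but its exponent is $1/4$ for $p=3/2$. The exponent tends to $1/3$ as $p\uparrow2$. Since the hard games have dimension $T^{O(1)}$, they also exclude bounds polylogarithmic in both the horizon and the dimension.

The bound of Nan and Kroer holds from every initial pair, in terms of its Bregman radius. Our lower bound addresses guarantees of this kind. It chooses the initial pair, with radius at most a constant times the sum of the stepsize and the radius of any reference pair named in advance. We do not prove it for an initial pair fixed by the players.

### 1.1 Related work

**Alternation in games.** Projected alternating gradient descent-ascent has an $O(1/T)$ ergodic rate in matrix games (Nan et al., 2026). Its regularizer is not Legendre. Modified algorithms achieve logarithmic alternating regret on Euclidean balls (Cevher et al., 2023) and constant alternating regret on simplices (Tao and Zheng, 2026; Zhang, 2026).

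The closest lower bounds that we know concern particular algorithms. Hait et al. (2025) prove $\Omega(T^{1/3})$ for Hedge against adversarial losses, and Lazarsfeld et al. (2025) prove $\Omega(\sqrt T)$ for alternating fictitious play. Our bound holds in self-play and covers all Legendre regularizers.

**Even exponents.** The special role of even integers is classical. For other $q$, the space $\ell_q$ has no bump function of smoothness order at least $q$ (Kurzweil, 1954; Bonic and Frampton, 1965). For even $q$, equivalent norms have analytic approximations (Deville et al., 1996). These facts suggest that the *hypothesis* of Nan and Kroer cannot hold uniformly in the dimension, but they give no lower bound on regret. The same dichotomy appears in subspace sketching (Li et al., 2021), through the factor $\sin(\pi q/2)$ that also drives our proof.

**Techniques.** We use Riesz products (Riesz, 1918), correlated sampling (Kleinberg and Tardos, 2002), and convex concentration (Talagrand, 1995). Spreading a vector over many scales is an idea familiar from the theorem of Krivine (1976). Our upper bounds use high-order finite differences of the iterates, as Daskalakis et al. (2021) do for optimistic Hedge. The even case is an $\ell_q$ version of the theorem of Nan and Kroer, for which we give a short direct proof.

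## 2 Preliminaries

Fix $1<p\le2$ and $q=p/(p-1)$. Both players choose strategies in $\mathcal B=\{x\in\mathbb R^n:\|x\|_p\le1\}$. A *game* is a problem
$$\min_{x\in\mathcal B}\max_{y\in\mathcal B}\ \ell(x,y),\qquad \ell(x,y)=y^\top Ax+b^\top x+b'^\top y,$$
with $\|A\|_{p\to q},\|b\|_q,\|b'\|_q\le1$. It is a bilinear game on two copies of $\{1\}\times\mathcal B$. Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on $q$.

**Legendre regularizers.** The regularizers $\psi_{\mathcal X},\psi_{\mathcal Y}$ are closed convex functions whose domains have closure $\mathcal B$. They are strictly convex and differentiable in the interior, and their gradients diverge at the boundary. Their conjugates $F$ and $G$ are then convex, continuously differentiable on $\mathbb R^n$, and $1$-Lipschitz for $\|\cdot\|_q$.

**Alternating mirror descent.** Start from interior strategies $x_0=\nabla F(u_0)$ and $y_0=\nabla G(w_0)$. With stepsize $\eta>0$, the updates are
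$$\begin{aligned}u_{k+1}&=u_k-\eta(A^\top y_k+b),& x_{k+1}&=\nabla F(u_{k+1}),\\ w_{k+1}&=w_k+\eta(Ax_{k+1}+b'),& y_{k+1}&=\nabla G(w_{k+1}).\end{aligned}\tag{1}$$

**Regret and radius.** We use the total regret of Nan and Kroer, which is $T$ times the duality gap of the averaged strategies:
$$\begin{aligned}\operatorname{Reg}_T&=\max_{\tilde x,\tilde y\in\mathcal B}\sum_{k=0}^{T-1}\big(\ell(x_{k+1},\tilde y)-\ell(\tilde x,y_k)\big)\\&=\frac{\|u_T-u_0\|_q+\|w_T-w_0\|_q}{\eta}+\sum_{k=0}^{T-1}(b^\top x_{k+1}-b'^\top y_k).\end{aligned}\tag{2}$$
Writing $D_\psi$ for the Bregman divergence, the *radius* of an interior pair is
$$\Lambda(x,y)=\sup_{\tilde x\in\mathcal B}D_{\psi_{\mathcal X}}(\tilde x,x)+\sup_{\tilde y\in\mathcal B}D_{\psi_{\mathcal Y}}(\tilde y,y)\in(0,\infty].$$

## 3 Polynomial Regret Lower Bounds

Throughout this section, $q$ is not an even integer. We prescribe a slowly expanding orbit in a Euclidean space. We then embed that space in $\ell_q^n$ so that AltOMD follows the orbit exactly.

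The exponent has a simple explanation. At dual radius $N$, consecutive directions are about $1/N$ apart. The singularity of $|t|^q$ lets the embedding bend the gradient by about $N^{-q}$ at each of these directions separately. The radius can then grow by $N^{-q}$ per round, and it reaches $N$ after $N^{q+1}$ rounds.

### 3.1 Notation and normalization

Fix the regularizers, the stepsize, and an interior reference pair $(x^\circ,y^\circ)$. Replace the regularizers by $D_{\psi_{\mathcal X}}(\cdot,x^\circ)/\eta$ and $D_{\psi_{\mathcal Y}}(\cdot,y^\circ)/\eta$, and the stepsize by $1$. This preserves the primal iterates and divides every radius by $\eta$. The reference pair now corresponds to $u=w=0$, and $F(0)=G(0)=0$.

Let $\Lambda^\circ$ be its normalized radius, and set
$$R_\star=\sup\{\|u\|_q:\min(F(u),G(u))<\tfrac34\|u\|_q\}.$$
We have $F(u)\ge\|u\|_q-\Lambda^\circ$ and $D_{\psi_{\mathcal X}}(\tilde x,x_0)=\psi_{\mathcal X}(\tilde x)+F(u_0)-\langle u_0,\tilde x\rangle$, and likewise for $G$. Hence
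$$R_\star\le4\Lambda^\circ,\qquad \Lambda(x_0,y_0)\le\Lambda^\circ+2\|u_0\|_q+2\|w_0\|_q.\tag{3}$$

For a small constant $c_0\le1$ and a large constant $C_1$, define
$$L=\log T,\quad N=\frac{c_0T^{1/(q+1)}}{L},\quad \tau=\frac NT,\quad \delta=\frac1{NL},\quad M=\delta^{-C_1}.$$
The constants in the lemmas do not depend on $c_0$. We assume that $T$ is large in terms of all constants, and that $n\ge T^C$ for a sufficiently large $C$.

Let $S$ have density proportional to $s^{-q-1}$ on $[1,M]$. Let $g$ be an independent standard Gaussian, and put $\sigma=1/\|Sg\|_{L_q}\le1$. For $H\in\{F,G,\|\cdot\|_q\}$ and a random variable $X\in L_q$, define
$$\Phi_H(X)=\mathbb E\,H\big(n^{-1/q}(X_1,\dots,X_n)\big),$$
where the $X_i$ are independent copies of $X$. This functional is convex, is $1$-Lipschitz on $L_q$, and depends only on the law of $X$.

We index half-steps by $j$. Put $F_j=F$ for even $j$ and $F_j=G$ for odd $j$. The *radial profile* of $F_j$ is $\phi_j(R)=\Phi_{F_j}(R\sigma Sg)$.

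### 3.2 Analysis

The four lemmas below are proved in Appendix A. The first handles regularizers that make the players move too slowly.

**Lemma 3.1 (Slow regularizers).** *If $R_\star>N/(200q)$, some game with $A=0$ has $\operatorname{Reg}_T\ge N/(1000q)$ from the reference pair.*

From now on, assume $R_\star\le N/(200q)$. For $0\le j\le2T+1$, put
$$P_j=12R_\star+4+j\tau\le3N,\qquad t_j=\sum_{i<j}1/P_i\le T.$$

**Lemma 3.2 (Radial profiles).** *Each $\phi_j$ is convex and continuously differentiable. For $R>12R_\star$, we have $\phi_j(R)\ge R/2$ and $\frac12\le\phi_j'(R)\le1$. There are $\bar R_j\in[P_j,2P_j]$ with $\bar R_j\phi_j'(\bar R_j)=P_j$ and $|\bar R_{j+2}-\bar R_j|\le4\tau$.*

We now define the orbit. Fix a smooth probability density $\beta$ supported in $I=[\frac1{8q},\frac1{4q}]$. Let $E$ be the space of complex functions on $I\cap T^{-1}\mathbb Z$, viewed as a real Euclidean space with norm $|\cdot|$. Its dimension is at most $T$. Let $J$ be multiplication by $\mathrm i\lambda$, where $\lambda\in I$ is the coordinate. It is skew-symmetric and has norm at most $1/(4q)$.

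Let $z_0$ be the unit vector proportional to $\sqrt\beta$. Call radii $(R_j)$ *admissible* if $|R_j-\bar R_j|\le\tau$, with $R_j=\bar R_j$ for $j\in\{0,2T+1\}$. For such radii, set
$$h_j=\frac{P_j+\tau/2}{2R_jR_{j+1}},\qquad\theta_j(\lambda)=\arcsin(\lambda h_j),\qquad U_j=e^{\mathrm i(\theta_0+\dots+\theta_{j-1})},\qquad z_j=U_jz_0.$$

**Lemma 3.3 (Expanding orbit).** *All admissible radii have the following properties.*

*(a) For $1\le j\le2T$, there is a purely imaginary function $m_j$ with $\|m_j\|_{C^2(I)}\le C\tau$ such that*
$$R_{j+1}z_{j+1}-R_{j-1}z_{j-1}=J\Big(\frac{P_j}{R_j}z_j+e_j\Big),\qquad e_j=m_jz_j\perp z_j.\tag{4}$$

*(b) For every complex $m\in C^2(I)$, we have $|\langle mz_j,z_l\rangle|\le C\|m\|_{C^2(I)}(1+|t_j-t_l|)^{-2}$.*

*(c) We have $\operatorname{dist}(z_l,\mathbb Rz_j)\ge c\min\{1,|t_j-t_l|\}$ and $|z_{j+1}-z_j|\le1/P_j$.*

The embedding must supply the small transverse terms $e_j$. We control them with vectors $v_j\in z_0^\perp$, measured in the norm
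$$\|v\|_*=\max\Big\{|v|,\ \sup\,(1+|t_j-t_l|)^2|\langle U_jv,z_l\rangle|\Big\}.$$
The supremum runs over all $j,l$ and all admissible radii. Since $U_j^{-1}e_j=m_jz_0$, Lemma 3.3 gives
$$|v|\le\|v\|_*\le CT^2|v|,\qquad\|U_j^{-1}e_j\|_*\le C\tau.\tag{5}$$
Let $\Omega$ be the compact convex set of parameters $\omega=(R_j,v_j)_{j=1}^{2T}$ with admissible radii and $\|v_j\|_*\le1$. The next lemma is the main step, and the only one that uses $q\notin2\mathbb N$.

**Lemma 3.4 (Controlled embedding).** *There are linear maps $V_\omega:E\to\mathbb R^n$, continuous in $\omega\in\Omega$, and a number $\kappa\ge c\delta^q/L$ such that, for all $\omega$ and $1\le j\le2T$:*

*(a) $\|V_\omega\zeta\|_q\le2\sqrt q\,|\zeta|$ for every $\zeta\in E$.*

*(b) $|F_j(RV_\omega z_j)-\phi_j(R)|\le T^{-5}$ for $0\le R\le T$.*

*(c) Write $V_\omega^\top\nabla F_j(R_jV_\omega z_j)=a_jz_j+f_j$ with $f_j\perp z_j$. If $v_j\ne0$, then $|f_j-\kappa'U_jv_j|\le T^{-5}$ for some $\kappa'\ge\kappa$.*

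An approximate orbit would not suffice, because we have no stability estimate for arbitrary regularizers. We obtain an exact orbit from Brouwer's theorem. Consider the map
$$R_j\mapsto R_j+P_j-R_ja_j,\qquad v_j\mapsto v_j+U_j^{-1}(e_j-f_j),$$
followed by clipping each radius to its interval and by the retraction $v\mapsto v/\max\{1,\|v\|_*\}$. This is a continuous self-map of $\Omega$. Let $\omega$ be a fixed point.

First we show $R_ja_j=P_j$. If $R_j=\bar R_j+\tau$, convexity and Lemma 3.4(b) give $a_j\ge\phi_j'(\bar R_j)-2T^{-5}/\tau$. Hence $R_ja_j\ge P_j+\tau/2-o(\tau)>P_j$, and the map moves $R_j$ inward. The other endpoint is excluded in the same way. So $R_j$ is interior and $R_ja_j=P_j$.

Next suppose $f_j\ne e_j$. Then $\|v_j\|_*=1$ and $U_j^{-1}(e_j-f_j)$ is a positive multiple of $v_j$. Lemma 3.4(c) and (5) imply $C\tau\ge\kappa-CT^{-3}$. But $\tau\ge1/T$ and
$$\frac\tau\kappa\le\frac{C(NL)^{q+1}}T=Cc_0^{q+1},$$
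which is a contradiction for small $c_0$. Thus $f_j=e_j$.

Put $V=V_\omega$, $A=VJV^\top$, and $b=b'=0$. Then $A^\top=-A$ and $\|A\|_{p\to q}\le1$. Equation (4) becomes
$$R_{j+1}Vz_{j+1}-R_{j-1}Vz_{j-1}=A\nabla F_j(R_jVz_j).$$
Therefore $u_k=R_{2k}Vz_{2k}$ and $w_k=R_{2k+1}Vz_{2k+1}$ satisfy (1) exactly. Since $R_{2T}\ge2N$, equation (2) gives
$$\operatorname{Reg}_T\ge F(u_T)-\|u_0\|_q\ge\tfrac12R_{2T}-1-4\sqrt q\,P_0\ge N/2.$$
By (3), the initial radius is at most $\Lambda^\circ+CP_1\le C(\Lambda^\circ+1)$. Undoing the normalization and including the case of Lemma 3.1 proves our main result.

**Theorem 3.5 (Polynomial regret of AltOMD).** *Let $q>2$ not be an even integer. There are $c,C,T_0>0$, depending only on $q$, for which the following holds whenever $T\ge T_0$ and $n\ge T^C$. For all Legendre regularizers on $\mathcal B$, every $\eta>0$, and every interior pair $(x^\circ,y^\circ)$, there are a game and initial strategies such that*
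$$\Lambda(x_0,y_0)\le C\big(\Lambda(x^\circ,y^\circ)+\eta\big)\qquad\text{and}\qquad\operatorname{Reg}_T\ge c\,\frac{T^{1/(q+1)}}{\log T}.$$

**Remark 3.6.** The regularizers may depend on $n$ and $T$. The choice of initial strategies increases the usual term $\Lambda/\eta$ of a mirror descent bound by at most a constant factor and an additive constant.

For example, suppose that $\eta\le\Lambda(x^\circ,y^\circ)<\infty$ at every horizon, and that
$$\operatorname{Reg}_T\le\Gamma_n\Big(1+\frac{\Lambda(x_0,y_0)}{\Lambda(x^\circ,y^\circ)}\Big)\log T$$
for all games, initial pairs, and $T\ge2$. Taking $T=\lfloor n^{1/C}\rfloor$ shows that $\Gamma_n\ge n^{c}$ for large $n$.

## 4 AltOMD with a Lifted Norm Regularizer

We now show that the exponent in Theorem 3.5 is optimal and that even $q$ is a true exception. Let both players use
$$\psi(x)=-(1-\|x\|_p^p)^{1/p},\qquad F(u)=G(u)=(1+\|u\|_q^q)^{1/q}.\tag{6}$$
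The function $\psi$ is Legendre, and the formula for its conjugate is Hölder's inequality in $\mathbb R^{n+1}$. We have $\Lambda(0,0)=2$.

For a function $f$ on $\{-m,\dots,m\}$, let $\mathcal Df$ be the derivative at $0$ of its interpolating polynomial. The updates (1) are invertible, so we may extend the iterates to negative times. Define the chain-rule error
$$\mathrm{err}^F_k=\mathcal D\big[j\mapsto F(u_{k+j})-\langle x_k,u_{k+j}\rangle\big],$$
and define $\mathrm{err}^G_k$ in the same way. Appendix B proves the following decomposition and bounds these errors.

**Lemma 4.1 (Regret decomposition).** *For every integer $m\ge1$,*
$$\eta\operatorname{Reg}_T\le\Lambda(x_0,y_0)+C\eta m+\sum_{k=1}^T(\mathrm{err}^F_k+\mathrm{err}^G_k).$$

**Theorem 4.2 (Dimension-free upper bounds).** *With the regularizer (6), the following bounds hold for every dimension, game, and initial pair.*

*(a) If $q$ is an even integer, $m\ge1$ is an integer, and $\eta\le c/m$, then*
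$$\operatorname{Reg}_T\le\Lambda(x_0,y_0)/\eta+C(m+64^{-m}T).$$

*(b) If $q>2$ is not an even integer, then for every $\eta>0$,*
$$\operatorname{Reg}_T\le\Lambda(x_0,y_0)/\eta+C(1+\eta^qT).$$

For bounded initial radius, taking $m=\lceil\log T\rceil$ and $\eta=c/m$ in (a) gives regret $O(\log T)$. Taking $\eta=T^{-1/(q+1)}$ in (b) gives $O(T^{1/(q+1)})$. With the origin as reference pair, this covers every initial pair allowed by Theorem 3.5. The two theorems therefore match up to one factor of $\log T$.

Whether that factor can be removed, and whether some Legendre regularizer beats $\log T$ for even $q$, are not settled here.

# Appendices

## A Proofs for the lower bound

A quantity is *negligible* if, for every fixed $a$, it is at most $T^{-a}$ for large $T$, uniformly in $n$, the regularizers, and $\omega$. We will twice use
$$\frac{\min\{1,|s'-s|\}}{1+s^2}\le3\,|\arctan s'-\arctan s|,\tag{7}$$
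which holds because $1+t^2\le3(1+s^2)$ whenever $|t-s|\le1$.

### A.1 Radial profiles and the orbit

**Proof of Lemma 3.1.** Put $r=N/(200q)$. By convexity and $F(0)=G(0)=0$, some $u$ with $\|u\|_q=r$ has $F(u)<3r/4$ or $G(u)<3r/4$.

In the first case take $b=-u/T$ and $b'=0$, so that $u_k=ku/T$. Convexity gives $\langle u/T,x_k\rangle\le F(u_{k+1})-F(u_k)$. By (2),
$$\operatorname{Reg}_T\ge r-F(u_{T+1})+F(u_1)\ge r/4-2r/T\ge r/5.$$
In the second case take $b=0$ and $b'=u/T$. The same argument gives $\operatorname{Reg}_T\ge r-G(u)\ge r/4$. ∎

**Proof of Lemma 3.2.** Convexity and continuous differentiability pass to the expectation, and $\phi_j$ is $1$-Lipschitz. Let $Z$ be the average of $n$ independent copies of $|\sigma Sg|^q$. It has mean $1$ and variance at most $CM^{2q}/n$. Since $|Z^{1/q}-1|\le|Z-1|$, we get $\mathbb EZ^{1/q}\ge8/9$.

By the definition of $R_\star$, we have $F_j(u)\ge\frac34\|u\|_q-2R_\star$ for all $u$. Thus $\phi_j(R)\ge\frac23R-2R_\star\ge R/2$ for $R>12R_\star$, and there $\phi_j'(R)\ge\phi_j(R)/R\ge1/2$.

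The intermediate value theorem now gives $\bar R_j$. On this range, $R\phi_j'(R)$ increases by at least half of any increase in $R$. Since $\phi_{j+2}=\phi_j$ and $P_{j+2}-P_j=2\tau$, the last claim follows. ∎

**Proof of Lemma 3.3.** Admissibility and Lemma 3.2 imply
$$|R_{j+1}-R_{j-1}|\le6\tau,\qquad\frac1{9P_j}\le h_j\le\frac{3}{5P_j},\qquad|h_j-h_{j-1}|\le\frac{C\tau}{P_j^2}.\tag{8}$$
The last bound uses $h_j/h_{j-1}=\frac{P_j+\tau/2}{P_j-\tau/2}\cdot\frac{R_{j-1}}{R_{j+1}}$.

(a) The left side of (4) is $(R_{j+1}e^{\mathrm i\theta_j}-R_{j-1}e^{-\mathrm i\theta_{j-1}})z_j$. The imaginary part of this multiplier is $\lambda(R_{j+1}h_j+R_{j-1}h_{j-1})=\lambda P_j/R_j$. So (4) holds with
$$m_j(\lambda)=-\frac{\mathrm i}\lambda\Big(R_{j+1}\sqrt{1-\lambda^2h_j^2}-R_{j-1}\sqrt{1-\lambda^2h_{j-1}^2}\Big).$$
By (8), its $C^2$ norm is $O(\tau)$.

(b) By symmetry assume $j<l$. Put $t=t_l-t_j\le T$ and $\Theta=\theta_j+\dots+\theta_{l-1}$. By (8), $t/9\le\Theta'\le t$ and $|\Theta''|+|\Theta'''|\le Ct$ on $I$. By Poisson summation, the inner product is, up to a factor $1+o(1)$, the real part of
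$$\sum_{k\in\mathbb Z}\int\beta(\lambda)m(\lambda)e^{-\mathrm i(\Theta(\lambda)+2\pi kT\lambda)}\,d\lambda.$$
Two integrations by parts bound the term $k=0$ by $C\|m\|_{C^2}t^{-2}$, and every other term by $C\|m\|_{C^2}(kT)^{-2}$. This proves (b) for $t\ge1$. For $t\le1$ it is trivial.

(c) The bound on $|z_{j+1}-z_j|$ follows from (8). When $t$ exceeds a large constant, the distance bound follows from (b). Otherwise, Jensen's inequality gives
$$\operatorname{dist}(z_l,\mathbb Rz_j)^2\ge\sum_\lambda z_0(\lambda)^2\sin^2\Theta(\lambda).$$
The set $\{\lambda\in I:|\sin\Theta|\le\epsilon t\}$ consists of $O(1)$ intervals of total length $O(\epsilon)$. For a small constant $\epsilon$, it carries at most half of the weight $z_0^2$. ∎

### A.2 A perturbed Gaussian measure

We construct a measure whose marginal in each direction $z_j$ is almost exactly Gaussian, but is correlated with the direction $\hat v_j=U_jv_j$ at scale $\delta$.

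Let $\gamma$ be the standard Gaussian measure on $E$, and let $\mathcal G=\{|\xi|\le5\sqrt T\}$. Gaussian concentration gives $\gamma(E\setminus\mathcal G)\le e^{-8T}$. Define the odd Schwartz function
$$W(t)=\operatorname{sgn}\Big(\sin\frac{\pi q}2\Big)\int\beta(s)\sin(st)\,ds.$$

Split the indices into blocks $\mathcal J_\alpha=\{1\le j\le2T:\alpha\le t_j<\alpha+1\}$, for integers $\alpha\ge0$. In a block with first index $j_0$, put $\Delta_\alpha=1/(L^{2/3}P_{j_0})$ and $d_j=(z_{j+1}-z_j)/\Delta_\alpha$. Define
$$Y_\alpha(\xi)=\sum_{j\in\mathcal J_\alpha}W\Big(\frac{\langle\xi,z_j\rangle}\delta\Big)\sin\langle\xi,\hat v_j\rangle\,\big(1-\cos\langle\xi,d_j\rangle\big).$$
A block has at most $2P_{j_0}$ indices, and $P_j\le2P_{j_0}$ on it. Lemma 3.3 gives
$$cL^{2/3}\le\operatorname{dist}(d_j,\mathbb Rz_j)\le|d_j|\le L^{2/3},\qquad|\langle d_j,z_l\rangle|\le\frac{CNL^{2/3}}{(1+|t_j-t_l|)^2}.\tag{9}$$
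The cosine factor keeps $Y_\alpha$ small, although the sum may have about $N$ terms.

**Lemma A.1.** *On $\mathcal G$, we have $|Y_\alpha|\le CL$.*

*Proof.* Write $P=P_{j_0}$, $\Delta=\Delta_\alpha\ge\delta$, and $g_j=\langle\xi,z_j\rangle$. Since $|W(t)|\le C/(1+t^2)$, inequality (7) gives
$$|Y_\alpha(\xi)|\le C\sum_{j\in\mathcal J_\alpha}\big|\arctan(g_{j+1}/\Delta)-\arctan(g_j/\Delta)\big|.\tag{10}$$

Let $\vartheta=\theta_{j_0}/h_{j_0}$ and $s_j=\sum_{j_0\le i<j}h_i=O(1)$. Within the block, (8) gives $h_i=h_{j_0}+O(\tau/P)$. The derivative of $h\mapsto\arcsin(\lambda h)/h$ is $O(h)$, so $\theta_i=h_i\vartheta+O(\tau/P^3)$. Hence
$$z_j=e^{\mathrm is_j\vartheta}z_{j_0}+O(\tau/P^2)$$
on the block and at the next index.

Truncating the exponential series at degree $\lceil L\rceil$ has negligible error. Thus $g_j=\Pi(s_j)+O(\sqrt T\tau/P^2)$ for a real polynomial $\Pi$ of degree at most $\lceil L\rceil$. The function $\arctan(\Pi/\Delta)$ has at most $\lceil L\rceil$ monotone pieces, and the $s_j$ increase. So the sum in (10) is at most
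$$\pi\lceil L\rceil+C\frac P\Delta\cdot\frac{\sqrt T\tau}{P^2}=\pi\lceil L\rceil+\frac{CL^{2/3}N}{\sqrt T}=O(L).\qquad∎$$

Choose $\varepsilon=c/L$ so that $|\varepsilon Y_\alpha|\le1/2$ on $\mathcal G$. For a large constant integer $Q$, form the average of Riesz products
$$\mathsf p_\omega=\frac1Q\sum_{a=0}^{Q-1}\ \prod_{\alpha\equiv a\ (\mathrm{mod}\ Q)}(1+\varepsilon Y_\alpha).$$
Let $\mu_\omega$ be the probability measure proportional to $\mathsf p_\omega\mathbf 1_{\mathcal G}\,\gamma$. We compare it with the probability measures
$$\gamma_j=\Big(1+\frac\varepsilon QW\big(\langle\xi,z_j\rangle/\delta\big)\sin\langle\xi,\hat v_j\rangle\Big)\gamma.$$

**Lemma A.2.** *The following hold for all $\omega,\omega'\in\Omega$ and all unit vectors $z$.*

*(a) If $1\le j\le 2T$ and $|z-z_j|\le1/T$, the laws of $\langle\xi,z\rangle$ under $\mu_\omega$ and $\gamma_j$ are at negligible total variation distance.*

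*(b) The moments of order $2\lceil q\rceil$ of $\langle\xi,z\rangle$ under $\mu_\omega$ and $\gamma$ differ negligibly.*

*(c) The total variation distance between $\mu_\omega$ and $\mu_{\omega'}$ is at most $T^C|\omega-\omega'|$.*

*Proof.* On $\mathcal G$, each factor $1+\varepsilon Y_\alpha$ lies in $[\frac12,\frac32]$ and is $T^C$-Lipschitz in $\omega$. So $\log\mathsf p_\omega$ is $T^{C}$-Lipschitz there, which proves (c).

Everywhere, $|\mathsf p_\omega|\le e^{4T}$. The complement of $\mathcal G$ therefore contributes negligibly to the mass and, by Hölder's inequality, to each fixed moment. It suffices to prove (a) and (b) for the signed measure $\mathsf p_\omega\gamma$, and to show that its mass differs negligibly from $1$.

Expand $\mathsf p_\omega-1$ as a superposition of characters $e^{\mathrm i\langle\xi,\nu\rangle}$. The terms with $r$ factors $Y_\alpha$ have total coefficient mass at most $(4T)^r$. Their frequencies are
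$$\nu=\sum_{i=1}^r\Big(\frac{s_i}\delta z_{j_i}\pm\hat v_{j_i}+\epsilon_id_{j_i}\Big),\qquad|s_i|\in I,\quad\epsilon_i\in\{-1,0,1\},$$
where $|t_{j_i}-t_{j_{i'}}|\ge Q|i-i'|-1$.

Lemma 3.3(b), the constraint $\|v_j\|_*\le1$, and (9) give
$$\langle\nu,z_{j_i}\rangle=\frac{s_i}\delta+O\Big(\frac1{Q^2\delta}\Big)+O(NL^{2/3}),\qquad|\langle\nu,z_l\rangle|\le\frac C\delta\quad\text{for all }l,$$
with constants independent of $Q$. For large $Q$, we obtain $|\langle\nu,z_{j_i}\rangle|\ge1/(16q\delta)$. Also, the Gram matrix of the $z_{j_i}$ has norm at most $2$, by its row sums. Hence $|\nu|^2\ge cr/\delta^2$.

For fixed $k\ge0$, we have $|\int\langle\xi,z\rangle^ke^{\mathrm i\langle\xi,\nu\rangle}d\gamma|\le C(1+|\nu|)^ke^{-|\nu|^2/2}$. Summing over the expansion proves (b) and the claim about the mass.

For (a), the image of $e^{\mathrm i\langle\xi,\nu\rangle}\gamma$ under $\xi\mapsto\langle\xi,z\rangle$ has total variation norm $\exp(-\operatorname{dist}(\nu,\mathbb Rz)^2/2)$. We bound this distance in three cases.

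* Suppose $r\ge2$. Since $|\nu|\le CT/\delta$, we have $|\langle\nu,z\rangle|\le C/\delta$. All but at most one index $i$ satisfy $|t_{j_i}-t_j|\ge(Q-1)/2$, and then $|\langle z,z_{j_i}\rangle|\le C/Q^2+1/T$. For these indices, $|\langle\nu-\langle\nu,z\rangle z,z_{j_i}\rangle|\ge1/(32q\delta)$. The Gram bound gives $\operatorname{dist}(\nu,\mathbb Rz)^2\ge c(r-1)/\delta^2$.
* Suppose $r=1$ and $j_1\ne j$. By Lemma 3.3(c) and (9), the distance is at least $c/(N\delta)-CL^{2/3}\ge cL/2$.
* Suppose $r=1$, $j_1=j$, and $\epsilon_1\ne0$. By (9), the distance is at least $cL^{2/3}$.

These terms contribute at most $4Te^{-cL^{4/3}}+\sum_{r\ge2}(4T)^re^{-c(r-1)/\delta^2}$, which is negligible. The remaining terms, together with the constant $1$, form exactly the density of $\gamma_j$. ∎

### A.3 Averaging over scales

Multiplying by $S$ turns the fine correlation just constructed into an almost linear one.

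**Lemma A.3.** *If $C_1$ is large enough, there is $\kappa_0\ge c\delta^q$ such that*
$$\Big\|\mathbb E\big[\sigma S\mathbf 1_{\{S\ge1/\delta\}}W(g/\delta)\,\big|\,Sg\big]-\kappa_0\sigma Sg\Big\|_{L_q}\le\frac{\kappa_0}{10}.$$

*Proof.* For $\epsilon>0$, we have $\int_0^\infty t^{q-1}e^{-\epsilon t}\sin(st)\,dt=\Gamma(q)\operatorname{Im}(\epsilon-\mathrm is)^{-q}$. Integrate against $\beta$ and let $\epsilon\downarrow0$ to get
$$I_q:=\int_0^\infty t^{q-1}W(t)\,dt=\Gamma(q)\Big|\sin\frac{\pi q}2\Big|\int\beta(s)s^{-q}\,ds.$$
This is positive precisely because $q$ is not an even integer.

Let $\varphi$ be the Gaussian density, and put $\kappa_0=2\varphi(0)I_q\delta^q/\mathbb E|g|^q$. At $x>0$, the density of $Sg$ is proportional to $x^{-q-1}\int_{x/M}^x\varphi(t)t^q\,dt$. The conditional expectation in the lemma is odd. At $Sg=x$ it equals $\sigma x\,k(x)$, where
$$k(x)=\frac{\int_{x/M}^{x\delta}\varphi(t)W(t/\delta)t^{q-1}\,dt}{\int_{x/M}^x\varphi(t)t^q\,dt}.$$

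We claim that $|k(x)|\le C\delta^q$ for all $x>0$, with $C$ independent of $C_1$.

* For $x\le1$, the denominator is at least $cx^{q+1}$. Since $|W(t)|\le|t|$, the numerator is at most $\delta^qx^{q+1}$ in absolute value.
* For $1\le x\le M$, the denominator is at least $c$, and the numerator is $O(\delta^q)$.
* For $x\ge M$, the numerator involves only $t\ge1$, where $|W(t/\delta)|\le C\delta^qt$.

On the range $\delta^{-1}\le x\le M\delta^2$, the substitution $t=\delta s$ gives $k(x)=(1+o(1))\kappa_0$ uniformly. By the formula for the density, this range of $|Sg|$ carries a fraction
$$(1+o(1))\frac{\log(M\delta^3)}{\log M}=1-\frac3{C_1}+o(1)$$
of $\mathbb E|Sg|^q$. The $q$th power of the norm in the lemma is therefore at most $(C/C_1+o(1))\kappa_0^q$. ∎

### A.4 Construction of the embedding

Define $\Xi_\omega=\sigma S\xi$. Given $S$, the vector $\xi$ has law $\mu_\omega$ if $S\ge1/\delta$, and law $\gamma(\cdot\mid\mathcal G)$ otherwise. Then $|\Xi_\omega|\le T^C$.

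We use the following form of the inequality of Talagrand (1995). If $X$ has independent coordinates bounded in absolute value by $B$, and $H$ is convex and $1$-Lipschitz for the Euclidean norm, then
$$\mathbb P(|H(X)-\mathbb EH(X)|>s)\le Ce^{-cs^2/B^2}$$
with absolute constants. Since $q\ge2$, it applies to $F$, $G$, and $\|\cdot\|_q$.

**Lemma A.4.** *For every constant $C_2$ and all $n\ge T^C$, with $C$ depending on $C_2$, there is a continuous family of linear maps $V_\omega$ such that*
$$|H(V_\omega\zeta)-\Phi_H(\langle\Xi_\omega,\zeta\rangle)|\le T^{-C_2}$$
*for all $\omega\in\Omega$, all $|\zeta|\le T$, and all $H\in\{F,G,\|\cdot\|_q\}$.*

*Proof.* Let $\epsilon$ be a sufficiently small inverse power of $T$. Take $\epsilon$-nets of $\Omega$ and of $\{|\zeta|\le T\}$, each with at most $e^{T^3}$ points. Write $(\omega_a)$ for the first net.

Couple the finitely many vectors $\Xi_{\omega_a}$ by rejection sampling, with common proposals and common acceptance variables. Two of them then differ with probability at most twice their total variation distance. Take $n$ independent copies of this coupled family. Let the rows of $V_a$ be the copies of $n^{-1/q}\Xi_{\omega_a}$. Always $\|V_a\|_{2\to q}\le T^C$.

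If $n$ is at least a large power of $T$, the following two events hold together with positive probability.

1. The claimed inequality holds for $V_a$ with error $\epsilon$, at $\omega_a$ and at every net point $\zeta$. This follows from Talagrand's inequality with $B=T^Cn^{-1/q}$ and a union bound.
2. Whenever $|\omega_a-\omega_{a'}|\le4\epsilon$, the matrices $V_a$ and $V_{a'}$ differ in at most a fraction $T^C\epsilon$ of their rows. This follows from Lemma A.2(c), Hoeffding's inequality, and a union bound.

The second event gives $\|V_a-V_{a'}\|_{2\to q}\le T^C\epsilon^{1/q}$ for such pairs. Put $V_\omega=\sum_a\pi_a(\omega)V_a$, where $(\pi_a)$ is a continuous partition of unity subordinate to the balls of radius $2\epsilon$ around the net points.

Since $H$ and $\Phi_H$ are $1$-Lipschitz, the total error at any $(\omega,\zeta)$ is at most $T^C\epsilon^{1/q}$. Here $C$ does not depend on $\epsilon$, so the error can be made at most $T^{-C_2}$. ∎

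**Proof of Lemma 3.4.** Take the maps of Lemma A.4 with $C_2$ large. For a unit vector $z$, Lemma A.2(b) gives
$$\|V_\omega z\|_q\le\|\langle\Xi_\omega,z\rangle\|_{L_q}+o(1)\le\sqrt{2\lceil q\rceil-1}+o(1)\le2\sqrt q.$$
This proves (a).

Fix $\omega$ and $j$. Let $\mathbb P$ be the law of $S$ together with an independent $\xi\sim\gamma$. Let $\tilde{\mathbb P}$ be the modified law under which $\xi\sim\gamma_j$ when $S\ge1/\delta$. Put
$$\Psi(\zeta)=\Phi_{F_j}(\sigma S\langle\xi,\zeta\rangle),\quad\text{computed under }\tilde{\mathbb P}.$$

Two laws with negligible total variation distance and polynomially bounded $2q$th moments can be coupled at negligible $L_q$ distance. So Lemmas A.2 and A.4 give
$$|F_j(V_\omega\zeta)-\Psi(\zeta)|\le2T^{-C_2}\tag{11}$$
whenever $|\zeta|\le T$ and the direction of $\zeta$ is within $1/T$ of $z_j$.

If $\zeta\perp\hat v_j$, the factor $\sin\langle\xi,\hat v_j\rangle$ integrates to zero, so $\Psi(\zeta)=\phi_j(|\zeta|)$. Together with (11), this proves (b).

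For (c), put $s=T^{-C_2/2}$. Let $v'$ be a unit vector orthogonal to $z_j$ and $\hat v_j$. Convexity and (11) at $R_jz_j$ and $R_jz_j\pm sv'$ give
$$|\langle f_j,v'\rangle|\le\frac{\phi_j\big((R_j^2+s^2)^{1/2}\big)-\phi_j(R_j)+4T^{-C_2}}s\le5s.\tag{12}$$

It remains to bound the component along $\bar v=\hat v_j/\rho$, where $\rho=|v_j|\in(0,1]$. Put $\zeta'=R_jz_j-s\bar v$. Convexity and (11) give
$$\langle f_j,\bar v\rangle\ge\frac{\Psi(R_jz_j)-\Psi(\zeta')}s-4s.\tag{13}$$

Write $g=\langle\xi,z_j\rangle$ and $y=\langle\xi,\bar v\rangle$. The density of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is
$$\mathsf r(g,y)=1+\tfrac\varepsilon Q\mathbf 1_{\{S\ge1/\delta\}}W(g/\delta)\sin(\rho y)\in[\tfrac12,\tfrac32].$$
The rotated variables $g'=(R_jg-sy)/|\zeta'|$ and $y'=(sg+R_jy)/|\zeta'|$ are independent standard Gaussians under $\mathbb P$.

Let $X=\sigma S|\zeta'|g'$. Take $n$ independent copies of $X$ under $\tilde{\mathbb P}$, and define
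$$\chi(x)=n^{-1/q}\sum_i\tilde{\mathbb E}\big[\partial_iF_j\big(n^{-1/q}(X_1,\dots,X_n)\big)\,\big|\,X_i=x\big].$$
Write $\chi=\chi(X)$, which is a function of $Sg'$. Convexity of $F_j$ gives $\Phi_{F_j}(X+Z)\ge\Phi_{F_j}(X)+\tilde{\mathbb E}[\chi Z]$ for every $Z\in L_q$. Since $\Phi_{F_j}$ is $1$-Lipschitz, we get $\|\chi\|_{L_p(\tilde{\mathbb P})}\le1$, and so $\|\chi\|_{L_p(\mathbb P)}\le2$.

Take first $Z=-X$ and then $Z=s\sigma Sy$. With expectations under $\mathbb P$, this yields
$$\mathbb E[\chi\,\sigma Sg'\,\mathsf r(g,y)]\ge\frac{\Psi(\zeta')}{|\zeta'|}\ge\frac12-o(1),\qquad\frac{\Psi(R_jz_j)-\Psi(\zeta')}s\ge\mathbb E[\chi\,\sigma Sy\,\mathsf r(g,y)].$$
The first bound uses $\Psi(\zeta')\ge\phi_j(R_j)-Cs$ and Lemma 3.2.

We have $|g-g'|+|y-y'|\le Cs(|g'|+|y'|)$, and $\mathsf r$ is $C/\delta$-Lipschitz. By Hölder's inequality, replacing $(g,y)$ by $(g',y')$ changes each expectation by $O(sM/\delta)$. After this replacement, integrate out $y'$. The first bound becomes $\mathbb E[\chi\,\sigma Sg']\ge\frac12-o(1)$. The second expectation becomes
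$$\frac\varepsilon Q\rho e^{-\rho^2/2}\,\mathbb E\big[\chi\,\sigma S\mathbf 1_{\{S\ge1/\delta\}}W(g'/\delta)\big]\ \ge\ \frac\varepsilon Q\rho e^{-\rho^2/2}\kappa_0\Big(\frac12-\frac2{10}-o(1)\Big),$$
where the inequality is Lemma A.3 combined with Hölder's inequality.

Set $\kappa=\varepsilon\kappa_0/(8Q)\ge c\delta^q/L$. Then (13) gives $\langle f_j,\bar v\rangle\ge\kappa\rho-CsM/\delta$. For large $C_2$, this and (12) prove (c). ∎

## B Proofs for the lifted norm regularizer

In this appendix, dual vectors carry the $\ell_q$ norm and strategies carry the $\ell_p$ norm. The central difference formula is
$$\mathcal Df=\sum_{j=1}^mc_j\big(f(j)-f(-j)\big),\qquad c_j=\frac{(-1)^{j+1}}j\binom{2m}{m+j}\Big/\binom{2m}m.$$
Its coefficients satisfy $\sum_j2jc_j=1$ and $\sum_jj^2|c_j|=m/2$.

Write $\mathcal Ef=\mathcal Df-f'(0)$. This vanishes on polynomials of degree at most $2m$. If $f$ is holomorphic on $|t|\le r$ with $r>m$, differentiating Hermite's interpolation remainder at $0$ gives
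$$|\mathcal Ef|=\frac{(m!)^2}{2\pi}\bigg|\oint_{|t|=r}\frac{f(t)\,dt}{t\prod_{|j|\le m}(t-j)}\bigg|\le\frac{(m!)^2\max_{|t|=r}|f|}{(r-m)^{2m+1}}.\tag{14}$$

### B.1 Regret decomposition

**Proof of Lemma 4.1.** Let $H_k=F(u_k)+G(w_k)$. The Fenchel–Young inequality gives $\langle\tilde x,u_T-u_0\rangle\le F(u_T)-F(u_0)+D_\psi(\tilde x,x_0)$, and likewise for $w$. By (2),
$$\eta\operatorname{Reg}_T\le\Lambda(x_0,y_0)+H_T-H_0+\eta Z+2\eta,\qquad Z=\sum_{k=1}^T(b^\top x_k-b'^\top y_k).$$
Since $|H_{k+1}-H_k|\le4\eta$, telescoping gives
$$\sum_{k=1}^T(H_{k+j}-H_{k-j})=2j(H_T-H_0)+O(\eta j^2).$$

Next use (1) to expand
$$\sum_{k=1}^T\langle x_k,u_{k+j}-u_{k-j}\rangle+\sum_{l=1}^T\langle y_l,w_{l+j}-w_{l-j}\rangle.$$
The terms $\eta y_l^\top Ax_k$ with $1-j\le k-l\le j$ occur in the two sums with opposite signs. All but $O(j^2)$ of them cancel, so the expression equals $-2j\eta Z+O(\eta j^2)$.

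Subtract it from the preceding identity, multiply by $c_j$, and sum over $j$. This gives
$$\sum_{k=1}^T(\mathrm{err}_k^F+\mathrm{err}_k^G)=H_T-H_0+\eta Z+O(\eta m).\qquad∎$$

### B.2 Even exponents

**Proof of Theorem 4.2(a).** For complex $h$ with $\|h\|\le1/(4q)$, the binomial theorem and Hölder's inequality give
$$F(u)^{-q}\Big|\sum_i\big((u_i+h_i)^q-u_i^q\big)\Big|\le\Big(1+\frac{\|h\|}{F(u)}\Big)^q-1\le\frac{2q\|h\|}{F(u)}\le\frac12.$$
So $F(u+h)$ is holomorphic in $h$ there, and $|F(u+h)-F(u)|\le4\|h\|$. Cauchy's estimate and polarization give $\|D^sF(u)\|\le K^ss!$ for $s\ge1$, with $K=4eq$.

Fix $k$. For a sequence $a$ on $\{k-m,\dots,k+m\}$ and $0\le r\le2m$, define
$$[a]_r=\sum_{s=0}^r\frac{(10m)^s}{s!}\max\|\Delta^sa\|.$$
Here $\Delta$ is the forward difference, and the maximum is over differences within the window. By the discrete Leibniz rule, every multilinear map $\mathcal M$ satisfies $[\mathcal M(a^1,\dots,a^s)]_r\le\|\mathcal M\|\prod_i[a^i]_r$.

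Let $\nu_r=\max\{[u-u_k]_r,[w-w_k]_r\}$, so that $\nu_0\le2\eta m$. If $\nu_r\le1/(2K)$, the Taylor series of $\nabla F$ gives
$$[x]_r,\ [y]_r\le\sum_{s\ge0}(s+1)K^{s+1}\nu_r^s\le4K.$$
Then (1) gives $\nu_{r+1}\le2\eta m+10m\eta(4K+1)$. This is at most $1/(2K)$ when $\eta\le c/m$. By induction, $\nu_{2m}\le\min\{C\eta m,1/(2K)\}$.

Let $\Pi$ be the polynomial interpolating $j\mapsto u_{k+j}-u_k$. Newton's formula shows that $\|\Pi(t)\|\le\nu_{2m}$ for complex $|t|\le9m$. Since $\mathrm{err}_k^F=\mathcal E[F(u_k+\Pi)-F(u_k)]$, inequality (14) with $r=9m$ gives $|\mathrm{err}_k^F|\le C\eta\,64^{-m}$. The same holds for $G$, and Lemma 4.1 completes the proof. ∎

### B.3 Other exponents

**Proof of Theorem 4.2(b).** Since $\operatorname{Reg}_T\le6T$, we may assume $\eta\le c$. Take $m=\lceil q\rceil$. We will show that the errors are $O(\eta^{q+1})$ on average.

**Polynomial approximation of the iterates.** For every $u$ and $\|h\|\le c$,
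$$\nabla F(u+h)=\sum_{0\le s<q-1}\mathcal M_s(h,\dots,h)+O(\|h\|^{q-1}),\tag{15}$$
where the multilinear maps $\mathcal M_s$ have norm $O(1)$. To see this, put $\bar u=u/F(u)$ and $\bar h=h/F(u)$. The gradient equals
$$\big(|\bar u_i+\bar h_i|^{q-1}\operatorname{sgn}(\bar u_i+\bar h_i)\big)_i\cdot\big(1+\|\bar u+\bar h\|^q-\|\bar u\|^q\big)^{-1/p}.$$
Expand both factors using the scalar Taylor formula, and sum over coordinates with Hölder's inequality.

We claim that for each $k$ there is a polynomial $\Pi(t)=\sum_{s=0}^m\Pi_st^s$ with
$$\Pi_0=u_k,\qquad\|\Pi_s\|\le C\eta^s\ \ (s\ge1),\qquad\|u_{k+j}-\Pi(j)\|\le C\eta^q\ \ (|j|\le m),\tag{16}$$
and likewise for $w$. Constant polynomials achieve error $O(\eta)$. Suppose error $O(\eta^a)$ has been achieved for both players. Substitute these polynomials in (15) and discard powers $t^s$ with $s\ge m$. This approximates $x_{k+j}$ and $y_{k+j}$ to within $O(\eta^{\min(a,q-1)})$, by polynomials with coefficients $O(\eta^s)$. Summing the updates (1) gives (16) with error $O(\eta^{\min(a+1,q)})$. At most $m$ repetitions prove the claim.

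**Reduction to coordinates.** The gradient of $F-\langle x_k,\cdot\rangle$ is $O(\eta)$ within distance $O(\eta)$ of $u_k$. So (16) gives $\mathrm{err}_k^F=\mathcal E[F\circ\Pi]+O(\eta^{q+1})$.

Put $\Gamma=F(u_k)\ge1$ and $Z(t)=\Gamma^{-q}(\|\Pi(t)\|^q-\|u_k\|^q)$. Then
$$F\circ\Pi=\Gamma\big(1+Z/q+\Upsilon(Z)\big),\qquad\Upsilon(z)=(1+z)^{1/q}-1-z/q.$$
By the scalar Taylor formula, $Z=\tilde Z+O(\eta^q/\Gamma)$ on $[-m,m]$. Here $\tilde Z$ is a polynomial of bounded degree, with $\tilde Z(0)=0$ and $t^s$ coefficient $O(\eta^s/\Gamma)$.

Since $\Upsilon$ vanishes to second order at $0$, replacing $Z$ by $\tilde Z$ changes $\mathcal E[\Gamma\Upsilon(Z)]$ by $O(\eta^{q+1})$. The function $\Gamma\Upsilon(\tilde Z)$ is holomorphic and bounded for $|t|\le c/\eta$, so (14) bounds its contribution by $O(\eta^{2m+1})$. Writing $\Pi^{(i)}$ for the $i$th coordinate of $\Pi$, we conclude that
$$\mathrm{err}_k^F=\frac{\Gamma^{1-q}}q\sum_i\mathcal E\big[|\Pi^{(i)}|^q\big]+O(\eta^{q+1}).\tag{17}$$

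**One coordinate.** Let $\mathcal V(a,d)=|d|^{q+2}/(a^2+d^2)$, with $\mathcal V(0,0)=0$. Every real polynomial $\pi(t)=\sum_{s=0}^m\pi_st^s$ satisfies
$$\big|\mathcal E[|\pi|^q]\big|\le C\,\mathcal V(\pi_0,\pi_1)+C\sum_{s=2}^m(|\pi_0|+|\pi_s|)^{q-\frac{q+1}s}|\pi_s|^{\frac{q+1}s}.\tag{18}$$
To prove this, let $\vartheta=\max_{s\ge1}|\pi_s/\pi_0|^{1/s}$, with $\vartheta=\infty$ if $\pi_0=0$.

If $\vartheta\le1/(6m)$, then $|\pi|^q$ extends holomorphically to $|t|\le1/(3\vartheta)$, where it is $O(|\pi_0|^q)$. By (14), the left side of (18) is at most $C|\pi_0|^q\vartheta^{q+2}$. The term on the right whose index attains $\vartheta$ dominates this.

Otherwise $|\pi_0|\le C\max_{s\ge1}|\pi_s|$. The left side is then $O(\max_{s\ge1}|\pi_s|^q)$, and the term with the largest $|\pi_s|$ dominates it. This proves (18).

Sum (18) over the coordinates. For $2\le s\le m$ we have $1\le(q+1)/s\le q$. By Hölder's inequality and (16), these terms total $O(\Gamma^{q-1}\eta^{q+1})$.

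Put $d_k=u_{k+1}-u_k$. By (16), $\|\Pi_1-d_k\|\le C\eta^2$. Since $|\partial_d\mathcal V|\le C|d|^{q-1}$, equation (17) yields
$$|\mathrm{err}_k^F|\le C\sum_i\mathcal V(u_{k,i},d_{k,i})+C\eta^{q+1}.\tag{19}$$

**Summation over time.** The remaining terms record coordinates passing near zero. We charge them to the potential $\mathcal U(a,d)=|d|^q\arctan(a/d)$, with $\mathcal U(a,0)=0$. By (7) and direct differentiation,
$$\mathcal V(a,d)\le3\big(\mathcal U(a+d,d)-\mathcal U(a,d)\big),\qquad|\mathcal U|\le C|d|^q,\qquad|\partial_d\,\mathcal U|\le C|d|^{q-1}.$$
We also have $\|d_k\|\le2\eta$ and $\|d_{k+1}-d_k\|\le C\eta^2$. Telescoping $\mathcal U(u_{k,i},d_{k,i})$ and applying Hölder's inequality gives
$$\sum_{k=1}^T\sum_i\mathcal V(u_{k,i},d_{k,i})\le C\eta^q+C\sum_{k=1}^T\eta^{q-1}\|d_{k+1}-d_k\|\le C(\eta^q+\eta^{q+1}T).$$
Combining this with (19), the same bound for $G$, and Lemma 4.1 gives
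$$\eta\operatorname{Reg}_T\le\Lambda(x_0,y_0)+C\eta+C\eta^{q+1}T.\qquad∎$$
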